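# The minimum cost flow problem: a least-squares proof of Hassin's theorem on the tree-search algorithm

Claude

*Autonomous unpublished manuscript*

Hassin showed that the slope of the dual objective never increases in his tree-search algorithm for the minimum cost flow problem. He deduced finite convergence and, for integral bounds on the flow, a bound on the number of iterations. We derive these results from one inequality, supplied by a flow whose node excesses have the least sum of squares. The same flow identifies the best improving set and certifies optimality at the end. The proof holds for arbitrary costs and any initial potentials with finite dual value. We also verify the tree search itself, under Hassin's assumption that no simple cycle has zero cost.

*Key words:* Minimum Cost Network Flow, Dual Ascent, Tree-Search Algorithm, Least Squares.

Consider a finite directed network $(N,A)$ with real costs $c_{ij}$ and bounds $-\infty<d_{ij}\le k_{ij}\le\infty$. The minimum cost circulation problem is

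$$\text{(P)}\qquad \text{Minimize }\sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_{(i,j)\in A}x_{ij}=\sum_{(j,i)\in A}x_{ji}\ \ (i\in N),\qquad d\le x\le k .$$

Its dual asks for node potentials $U$:

$$\text{(D)}\qquad \text{Maximize } g(U)=\sum_{(i,j)\in A}\{d_{ij}(V_{ij})^++k_{ij}(V_{ij})^-\},\quad\text{where } V_{ij}=c_{ij}-U_i+U_j .$$

Here $(t)^+=\max\{0,t\}$, $(t)^-=\min\{0,t\}$ and $\infty\cdot0=0$.

Hassin [8] solves (D) by repeatedly raising the potentials on the smallest set of nodes that gives the steepest ascent. His main result is that the slope never increases, and that the set grows strictly while the slope stays the same. Convergence and the iteration bound follow [8, Theorems 4 and 5, Corollaries 1–3].

We know of three approaches to this result. Hassin argues by cases on the arc that blocks a change of potentials, using inclusions between consecutive sets, and takes the stopping criterion from Hoffman's circulation theorem. A second approach is through discrete convexity. Chung and Tcha [2] extended the algorithm to submodular flows, and Murota and Shioura [9] recognized it as steepest ascent for a polyhedral L-concave function. Fujishige, Murota and Shioura [6] then proved monotonicity for such functions (see also [10]). Third, one can adapt the classical analysis of the primal–dual method [4]. This requires a maximum flow in an auxiliary network, the identification of the labeled nodes with the smallest minimum cut, and a proof that labels survive a change of potentials.

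The proof below consists of the Lemma of Section 2 and Theorem 1 of Section 3. It uses no augmenting paths, no submodularity, and no min–max or circulation theorem. The only fact it imports is that a linear image of a polyhedron is closed, and even this reduces to compactness when all bounds are finite. The theorem of [6] is more general and is not reproved here. Our comparison with it concerns the theory required, and is not a line-by-line one.

The ingredients are known. The Lemma is a network case of Fujishige's theorem on the minimum-norm base [5], and we prove it directly. That a flow survives a change of potentials is the idea behind the primal–dual method [4]. Least-squares subproblems also drive the algorithms of [1, 7], whereas here they serve only the analysis. Our contribution is to combine these ideas so that a single inequality, read before and after a step, gives the theorem.

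## 1. Notation and terminology

We keep the notation of [8]. For $S,T\subseteq N$, let $S'=N\setminus S$, and let $(S,T)$ be the set of arcs from $S$ to $T$. A vector applied to a set denotes the sum of its entries over that set.

Potentials $U$ are *admissible* if $g(U)>-\infty$, that is, if $V_{ij}\ge0$ whenever $k_{ij}=\infty$. With finite bounds, all potentials are admissible. The *modified bounds* at $U$ are

$$(a_{ij},b_{ij})=\begin{cases}(d_{ij},d_{ij})&\text{if }V_{ij}>0,\\ (d_{ij},k_{ij})&\text{if }V_{ij}=0,\\ (k_{ij},k_{ij})&\text{if }V_{ij}<0.\end{cases}$$

A *flow* is any vector $x\in\mathbb R^A$; conservation is not required. It *fits* $U$ if $a\le x\le b$. Thus $U$ is admissible exactly when some flow fits it. The *excess* $e_i$ of node $i$ is its inflow minus its outflow.

For admissible $U$, the *slope* of a set $S\subseteq N$ is

$$I(S)=a(S',S)-b(S,S')\in\mathbb R\cup\{-\infty\}.$$

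This is the rate at which $g$ starts to change when the potentials in $S$ are raised. Note that $I(\emptyset)=I(N)=0$. If $x$ fits $U$, then

$$I(S)\le x(S',S)-x(S,S')=e(S),\tag{1}$$

with equality if and only if $x=a$ on $(S',S)$ and $x=b$ on $(S,S')$.

The *least maximizer* of a set function is a maximizer contained in every maximizer. We call the least maximizer of $I$ the *best set*; the Lemma will show that it exists. If it is nonempty, then $\emptyset$ is not a maximizer, so its slope is positive and it differs from $N$. It is then the "best improving set" of [8].

## 2. Least-squares flows

Let $U$ be admissible. The excess vectors of the flows that fit $U$ form a nonempty closed set, being a linear image of a polyhedron. Hence one of these flows minimizes $\sum_i e_i^2$. We call it a *least-squares flow* at $U$.

**Lemma.** *Let $x$ be a least-squares flow at $U$, and let $M=\{i: e_i>0\}$. Then $x=b$ on $(M,M')$ and $x=a$ on $(M',M)$. If $x$ also fits potentials $U^*$, with slope function $I^*$, then for every $S\subseteq N$*

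$$I^*(S)\le e(S)\le e(M)=I(M),\tag{2}$$

*and $I^*(S)=I(M)$ only if $S\supseteq M$. In particular, $M$ is the best set at $U$.*

**Proof.** For $i\ne j$, adding $t$ to $x_{ij}$ changes the sum of squares by $2t(e_j-e_i)+2t^2$. If $(i,j)$ leaves $M$, then $e_i>e_j$, and a small positive $t$ would lower the sum. Hence $x_{ij}=b_{ij}$. If $(i,j)$ enters $M$, a small negative $t$ would lower it, so $x_{ij}=a_{ij}$.

Now (1) gives $e(M)=I(M)$ and $I^*(S)\le e(S)$. Since $e(M)$ is the sum of all the positive excesses, $e(S)\le e(M)$, with equality only if $S\supseteq M$. For the last assertion take $U^*=U$. ∎

## 3. The dual algorithm

Hassin's algorithm starts from admissible potentials and alternates two steps.

*Step 1:* Find the best set $M$. Stop if $M=\emptyset$.

*Step 2:* Consider the arcs with $d_{ij}<k_{ij}$ that either leave $M$ with $V_{ij}>0$ or enter $M$ with $V_{ij}<0$. Stop if there are none. Otherwise raise all potentials in $M$ by the smallest $|V_{ij}|$ among these arcs, and return to Step 1.

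An arc attaining this minimum is said to *block*; its reduced cost becomes zero. Arcs with $d_{ij}=k_{ij}$ do not block, because their modified bounds never change (see Section 5). An *iteration* is an execution of Step 2. We write $M_r$ and $I_r$ for the best set and the slope function at the start of iteration $r$.

**Theorem 1** (Hassin). *For arbitrary costs and any admissible initial potentials, the following hold.*

(a) *The potentials remain admissible, and $I_{r+1}(M_{r+1})\le I_r(M_r)$. If equality holds, then $M_r$ is a proper subset of $M_{r+1}$.*

(b) *No value of $I_r(M_r)$ occurs more than $|N|-1$ times, and the algorithm stops. If all finite bounds are integers, it performs at most $(|N|-1)\,I_1(M_1)$ iterations.*

(c) *If it stops in Step 1, the potentials are optimal for* (D). *If it stops in Step 2,* (P) *is infeasible.*

**Proof.** (a) Let iteration $r$ change $U$ into $U^*$. Take $x$ and $M$ from the Lemma at $U$, so that $M=M_r$. We claim that $x$ fits $U^*$. Modified bounds can change only on arcs that leave or enter $M$ and have $d_{ij}<k_{ij}$. For these arcs, the Lemma gives the flow and Step 2 gives the new sign:

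| arc | old reduced cost | flow | new reduced cost |
|---|---|---|---|
| leaves $M$ | $>0$ | $d_{ij}$ | $\ge0$ |
| leaves $M$ | $\le0$ | $k_{ij}$ | $<0$ |
| enters $M$ | $<0$ | $k_{ij}$ | $\le0$ |
| enters $M$ | $\ge0$ | $d_{ij}$ | $>0$ |

In every row the flow lies within the new modified bounds. So $x$ fits $U^*$, and $U^*$ is admissible. By the Lemma, $I^*(S)\le I(M)$ for all $S$, with equality only if $S\supseteq M$.

Equality fails for $S=M$. Indeed, a blocking arc now has modified bounds $d_{ij}<k_{ij}$, and it either leaves $M$ carrying $d_{ij}$ or enters $M$ carrying $k_{ij}$. Thus (1) is strict for $M$ at $U^*$.

(b) By (a), the iterations with a given slope are consecutive, and their sets form a strictly increasing chain of nonempty proper subsets of $N$. There are at most $|N|-1$ of them. Each arc contributes $0$, $\pm d_{ij}$ or $\pm k_{ij}$ to a slope, so only finitely many slopes are possible. With integral bounds, the slopes that occur lie in $\{1,\dots,I_1(M_1)\}$.

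(c) If $M=\emptyset$, the excesses of a least-squares flow $x$ are nonpositive and sum to zero. Hence $x$ is feasible for (P). For any potentials $W$, the bounds $d\le x\le k$ and conservation give

$$g(W)\le\sum_{(i,j)\in A}(c_{ij}-W_i+W_j)x_{ij}=\sum_{(i,j)\in A}c_{ij}x_{ij}.$$

Equality holds at the current potentials, because $x$ fits them. They are therefore optimal.

If the algorithm stops in Step 2, then $a=d$ on $(M',M)$ and $b=k$ on $(M,M')$. So $d(M',M)-k(M,M')=I(M)>0$, and every flow with $d\le x\le k$ has positive net inflow to $M$. ∎

This completes the proof of the main result. The same flow also yields Theorems 6 and 7 of [8].

**Theorem 2.** *In the setting of Theorem 1, both $M_1\cap\dots\cap M_r$ and $M_1\cup\dots\cup M_r$ have slope at least $I_r(M_r)>0$ at the initial potentials. Hence some node lies in all of $M_1,\dots,M_r$, and some node lies in none of them.*

**Proof.** Take $U$, $U^*$, $x$ and $M$ as in part (a) above, for any one iteration. It suffices to show that $I^*(S)\le I(Z)$ for $Z=S\cap M$ and for $Z=S\cup M$. The theorem then follows by going backwards through the iterations, starting from $S=M_r$.

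We may assume that $I(Z)$ is finite. Reset $x$ to $a$ on $(Z',Z)$ and to $b$ on $(Z,Z')$. The resulting flow $y$ has excesses $f$ with $f(Z)=I(Z)$. By the Lemma, this alters only arcs inside $M$ when $Z=S\cap M$, and only arcs inside $M'$ when $Z=S\cup M$. Such arcs have the same modified bounds at $U$ and $U^*$, so $y$ fits $U^*$.

In the first case $f=e\le0$ on $S\setminus Z$, and in the second case $f=e>0$ on $Z\setminus S$. Either way, $I^*(S)\le f(S)\le f(Z)=I(Z)$. ∎

## 4. The tree search

Theorems 1 and 2 do not depend on how the best set is found. For completeness we verify Hassin's procedure for finding it [8, Theorem 3]. We read it as elimination of variables, a standard device in pseudo-Boolean optimization (cf. [3]).

Assume, as in [8], that no simple cycle has zero cost, where an arc traversed backwards contributes $-c_{ij}$. Let $F$ be the set of arcs whose *width* $w_{ij}=b_{ij}-a_{ij}$ is positive. These arcs have $V_{ij}=0$, and potentials cancel around a cycle, so $F$ is a forest.

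To keep the arithmetic finite, replace each infinite $b_{ij}$, during the search only, by a number exceeding the sum of the absolute values of all finite modified bounds. Slopes equal to $-\infty$ become negative numbers, and the other slopes are unchanged. Since $I(\emptyset)=0$, the best set is unaffected.

*Step T1:* Put $S=N$ and $M=\emptyset$. For every node $i$, put $P(i)=\{i\}$ and $J(i)=I(\{i\})$.

*Step T2:* If $S=\emptyset$, output $M$. Otherwise remove from $S$ a node $i$ that meets at most one arc of $F$. If there is such an arc, let $j$ be its other end and $w$ its width, and delete it from $F$. If there is none, put $w=0$ and omit the updates at $j$ below.

*Step T3:* If $J(i)>0$, add $P(i)$ to $M$. If $J(i)\le0<J(i)+w$, add $P(i)$ to $P(j)$. Otherwise discard $P(i)$. Increase $J(j)$ by $(J(i)+w)^+-(J(i))^+$, and return to Step T2.

In the three cases the increment equals $w$, $J(i)+w$ and $0$, as in Steps 5–9 of [8].

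**Theorem 3** (Hassin). *If the potentials are admissible and no simple cycle has zero cost, the tree search outputs the best set $B$.*

**Proof.** For the current $S$, $J$ and $F$, and for $Z\subseteq S$, put

$$Q(Z)=\sum_{h\in Z}J(h)+\sum_{(h,l)\in F\cap(Z,Z)}w_{hl}.$$

We claim that $B\cap S$ is always the least maximizer of $Q$. Initially $Q=I$, because an arc inside $Z$ contributes $a_{hl}-b_{hl}$ to the first sum and the second sum cancels this.

Consider the removal of $i$, and let $Q$ and $\tilde Q$ be the functions before and after it. For $Z\subseteq S\setminus\{i\}$, the gain $\delta(Z)=Q(Z\cup\{i\})-Q(Z)$ is $J(i)+w$ if $j\in Z$, and $J(i)$ otherwise. The update of $J(j)$ therefore gives

$$\tilde Q(Z)+(J(i))^+=Q(Z)+(\delta(Z))^+=\max\{Q(Z),\,Q(Z\cup\{i\})\}.$$

So the maximizers of $\tilde Q$ are those of $Q$ with $i$ deleted, which proves the claim.

Being the least maximizer of $Q$, the set $B\cap S$ contains $i$ exactly when $\delta((B\cap S)\setminus\{i\})>0$. In the three cases of Step T3 this says, respectively, that $i\in B$, that $i\in B$ if and only if $j\in B$, and that $i\notin B$. By induction, each $P(h)$ lies on the same side of $B$ as $h$. Thus the nodes added to $M$ belong to $B$ and the discarded nodes do not. Every node is eventually added or discarded, so the output is $B$. ∎

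**Corollary.** *If the initial potentials are admissible, no simple cycle has zero cost, and all finite bounds are integers, the iterations of the tree-search algorithm take $O(|N|(|N|+|A|)\,I_1(M_1))$ arithmetic operations in total.*

**Proof.** Store the sets $P(i)$ as linked lists, and keep a list of the nodes of $S$ that meet at most one arc of $F$. A search and a change of potentials then take $O(|N|+|A|)$ operations. Apply Theorem 1(b). ∎

## 5. Examples and comments

Let $N=\{1,2,3,4\}$. Give the arcs $(4,1)$ and $(4,2)$ cost $0$ and bounds $d=k=1$. Give $(1,3)$, $(2,4)$ and $(3,4)$ cost $1$ and bounds $d=0$, $k=1$. No simple cycle has zero cost. From $U=0$ the algorithm runs as follows.

| $U$ | least-squares excesses | best set | slope |
|---|---|---|---|
| $(0,0,0,0)$ | $(1,1,0,-2)$ | $\{1,2\}$ | $2$ |
| $(1,1,0,0)$ | $(\tfrac12,0,\tfrac12,-1)$ | $\{1,3\}$ | $1$ |
| $(2,1,1,0)$ | $(0,0,0,0)$ | $\emptyset$ | $0$ |

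The arcs $(1,3)$ and $(2,4)$ block together, and neither of $M_1$, $M_2$ contains the other. So the inclusions used in the proof of [8, Theorem 4] can fail when several arcs block at once. The proof of Theorem 1 needs no perturbation to handle this. We have not treated Corollaries 4 and 5 or Theorem 8 of [8], which are side results resting on those inclusions.

Our Step 2 follows the verbal rule of [8], under which a step ends when a modified bound changes. Formula (6) there, read literally, would also let arcs with $d_{ij}=k_{ij}$ block, and the iteration bound would then be false. To see this, take three nodes and the arcs $(2,1)$, $(3,1)$, $(1,3)$, $(1,2)$, with costs $-1,-2,3,4$ and bounds $[1,1]$, $[0,0]$, $[0,0]$, $[0,1]$. From $U=0$, the best set is $\{1\}$, with slope $1$, until $U_1=4$. Halting at every zero reduced cost would take four iterations, although $|N|\,I_1(M_1)=3$. Step 2 takes one.
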